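# THE OPTIMAL GRAIN SHAPE IN DENSITY SUPPORT ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a density on $\mathbb R^d$, $d\ge2$, whose support is compact with smooth boundary, and which vanishes like a power $\alpha>0$ of the distance to this boundary. Given $n$ observations from $f$, the Devroye–Wise estimator of the support places a ball around each of them. We ask whether another set, called the grain, does better. The competitors are all Borel sets that shrink to the origin with volume much larger than $1/n$. The risk is the expected measure of the symmetric difference, averaged over the orientation of the grain. We show that each grain determines, together with $\alpha$, a ball that is asymptotically at least as good for every such $f$, and that only asymptotically spherical grains attain the smallest risk. The proof rests on a new isoperimetric inequality. The comparison ball cannot in general be the ball of equal volume: for $\alpha=2$, a small ball is beaten by a pair of balls of the same total volume.

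*Index Terms* — Support estimation, Devroye–Wise estimator, Optimal shape, Isoperimetric inequality, Floating bodies.

*AMS Classification:* 62G05, 62G20, 52A40, 60D05.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$ with compact support $S_f$. Any bounded Borel set $K$ of positive volume, which we call a *grain*, yields an estimator of $S_f$, namely
$$\hat S_n(K)=\bigcup_{i=1}^n(X_i+K).\tag{1.1}$$
When $K$ is a ball centered at the origin, this is the estimator of Devroye and Wise (1980). Its accuracy is measured by
$$d_g(\hat S_n(K),S_f)=\int_{\hat S_n(K)\Delta S_f}g(x)\,dx,$$
where $g$ is a weight function.

The case of balls has been studied in detail. Baíllo, Cuevas and Justel (2000) discuss the choice of the radius $r_n$ and the application to detection. Biau, Cadre and Pelletier (2008) compute the exact asymptotic risk when $f$ vanishes to order $k\in\{1,2\}$ at the boundary, $nr_n^d\to\infty$ and $nr_n^{d+k}\to0$. Biau, Cadre, Mason and Pelletier (2009) prove a central limit theorem for the loss. Other estimators can exploit the smoothness of the boundary and converge faster [Härdle, Park and Tsybakov (1995)]; here we stay within the class (1.1).

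Biau, Cadre and Pelletier (2008) observe that the union of balls is the support of a kernel density estimate. Their limits involve the ball only through its volume, and they show that these limits cease to hold when $nr_n^{d+k}\to\infty$. This suggests the analogue of the problem of Epanechnikov (1969) for kernels: *is the ball the right shape?* We have not found this question in the literature. Grain shapes have been optimized for other criteria, such as the percolation threshold [Jonasson (2001)].

We answer the question for $d\geq2$, when $\partial S_f$ is smooth and $f$ vanishes like a power $\alpha>0$ of the distance to it. The grains are only required to shrink to the origin, with volume much larger than $1/n$. They need not be convex, connected or symmetric. Since a grain can be tailored to a known orientation of the support (Corollary 3.1), we average the risk over rotations. We attach to each grain an explicit radius $r_\alpha(K)$, independent of $n$, $g$ and of all features of $f$ except $\alpha$, and prove the following.

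- The ball of radius $r_\alpha(K_n)$ is asymptotically at least as good as $K_n$, at every scale (Theorem 3.2).
- A sequence of grains that attains the smallest asymptotic risk is asymptotically a centered ball (Theorem 3.3).
- For a fixed shape scaled by a factor of order $n^{-1/(d+\alpha)}$, the same ball has a strictly smaller limiting false alarm probability, unless the shape is already that ball. It does not cover more of $S_f^c$ in the limit (Theorem 4.1).

The difficulty is that the two parts of the error compete. Spreading out a grain can increase the overflow outside $S_f$ while reducing the part of $S_f$ that is missed. The closest geometric results are the randomized Urysohn inequalities. They compare a set with the ball of the same volume [Hartzoulaki and Paouris (2003), Paouris and Pivovarov (2017), Hack and Pivovarov (2019)] or of the same mean width [Böröczky and Schneider (2010)], by symmetrization. Our radius lies between these two, and Theorem 3.4 shows that the ball of the same volume would not do. The inequality we need (Theorem 3.1) is proved without symmetrization, through a differential inequality for the average position of the hyperplanes that cut off a given weighted volume from the grain.

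Section 2 contains the notation. The comparison theorems are in Section 3, and Section 4 treats the detection problem. Appendix A collects the asymptotic lemmas, and Appendix B proves the differential inequality.

## 2 Notation

Throughout, $d\ge2$ and $\alpha>0$. We write $\lambda$ for Lebesgue measure, $B_r$ for the closed ball of radius $r$ centered at $0$, and $\omega_d=\lambda(B_1)$. We put $x_+^j=x^j\mathbf 1_{x>0}$ and $x_-=(-x)_+$. The random vector $\nu$ is uniform on the unit sphere. The letter $C$ denotes positive constants that may change from line to line.

**Basic Assumptions**

(a) $f$ is continuous on $\mathbb R^d$ and positive on the interior of $S_f$. The set $S_f$ is compact and $\partial S_f$ is a smooth hypersurface, with surface measure $v_\sigma$ and inward unit normal $e_p$.

(b) There is a continuous function $a:\partial S_f\to(0,\infty)$ such that $f(p+ue_p)/u^\alpha\to a(p)$ as $u\downarrow0$, uniformly in $p$.

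(c) $g$ is nonnegative, bounded and continuous, and does not vanish identically on $\partial S_f$.

These assumptions are in force in all statements involving $f$. If the $k$th normal derivative of $f$ is continuous up to the boundary, the two cases of Biau, Cadre and Pelletier (2008) correspond to $\alpha=k$ and $a(p)=D^k_{e_p}f(p)/k!$.

Let $dU$ be the Haar probability on the rotation group, and set
$$R_n(K)=\mathbb E\,d_g(\hat S_n(K),S_f),\qquad \bar R_n(K)=\int R_n(UK)\,dU .$$
Equivalently, $\bar R_n(K)$ is the risk of $K$ averaged over all rotations of the pair $(f,g)$. For centered balls, $\bar R_n=R_n$. A sequence of grains $(K_n)$ is *proper* if
$$\sup_{y\in K_n}\|y\|\to0\quad\text{and}\quad n\lambda(K_n)\to\infty .$$
For balls these are the usual conditions $r_n\to0$ and $nr_n^d\to\infty$.

A *profile* is a measurable function $\phi:\mathbb R^d\to[0,1]$ with bounded support and positive integral. A grain is identified with its indicator. For $j>-1$, $\xi\neq0$ and $t\in\mathbb R$, let
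$$I_j(\xi,t)=I^\phi_j(\xi,t)=\int\phi(y)\,(t+\langle y,\xi\rangle)_+^j\,dy .$$
For $c>0$ and $\beta\ge0$, the missed part and the overflow are described by
$$\mathcal M_\beta(c,\phi)=\mathbb E\int_0^\infty t^\beta e^{-cI_\alpha(\nu,t)}dt,\qquad \mathcal O(c,\phi)=\mathbb E\int_{-\infty}^0\big(1-e^{-cI_\alpha(\nu,t)}\big)dt .$$
We put $\mathcal R=\mathcal M_0+\mathcal O$.

It remains to define the comparison radius. The functions $I_j$ are continuous, and $I_\alpha$ is of class $\mathcal C^1$. Its derivative $\partial_tI_\alpha=\alpha I_{\alpha-1}$ is positive wherever $I_\alpha$ is. Hence, for $\ell>0$, the equation $I_\alpha(\xi,t)=\ell$ has a unique solution $t=q(\xi,\ell)$, and $q$ is of class $\mathcal C^1$. If $\phi$ vanishes outside $B_\delta$ and $\mu=\int\phi$, then
$$|q(\xi,\ell)-(\ell/\mu)^{1/\alpha}|\le\delta\quad\text{for }\|\xi\|=1.\tag{2.1}$$
The average $\bar q(\ell)=\mathbb E\,q(\nu,\ell)$ is an increasing diffeomorphism from $(0,\infty)$ onto an interval $(t_0,\infty)$. Here $-t_0\in(0,\delta]$ is half the mean width of the convex hull of the essential support of $\phi$.

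Let $V$ be the $\mathcal C^1$ function that vanishes on $(-\infty,t_0]$ and satisfies $V'=\bar q^{-1}$ on $(t_0,\infty)$. Since $I_{\alpha+1}(\xi,t)=(\alpha+1)\int_{-\infty}^tI_\alpha(\xi,u)\,du$, we have
$$\mathbb E\,I_{\alpha+1}(\nu,q(\nu,\ell))=(\alpha+1)\int_0^\ell\big(\bar q(\ell)-\bar q(u)\big)du=(\alpha+1)V(\bar q(\ell)).\tag{2.2}$$
For $\phi=\mathbf 1_{B_r}$, the function $V$ is
$$V_r(t)=\frac1{\alpha+1}\int_{B_r}(t+y_1)_+^{\alpha+1}dy .$$
We define $r_\alpha(\phi)$ as the unique $r>0$ such that $V_r(0)=V(0)$. Note that $r_\alpha(hK)=h\,r_\alpha(K)$ for $h>0$.

## 3 The general case

### 3.1 Comparison with a ball

We begin with the isoperimetric inequality. It says that a single ball improves both parts of the error, at all intensities.

**Theorem 3.1** *Let $\phi$ be a profile and $r=r_\alpha(\phi)$. For all $c>0$ and $\beta\ge0$,*
$$\mathcal O(c,B_r)\le\mathcal O(c,\phi)\qquad\text{and}\qquad\mathcal M_\beta(c,B_r)\le\mathcal M_\beta(c,\phi).$$
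*The second inequality is strict unless $\phi=\mathbf 1_{B_r}$ almost everywhere. Moreover,*
$$\Big(\omega_d^{-1}\int\phi\Big)^{1/d}\le r\le-t_0.\tag{3.1}$$

**Remark 3.1** The comparison of the two ends of (3.1) is Urysohn's inequality between volume and mean width.

**Proof** Put $w=V-V_r$ and $\chi(t)=\mathbb E(t+r\nu_1)_+^{\alpha+1}$. By Proposition B.1, $w/\chi$ is nonincreasing on $(-r,\infty)$. We have $w(0)=0$, and $w=V\ge0$ on $(-\infty,-r]$. Thus $w\ge0$ on $(-\infty,0]$ and $w\le0$ on $[0,\infty)$. On the latter interval, $w'\le w\chi'/\chi\le0$. In summary,
$$V\ge V_r\ \text{ on }(-\infty,0],\qquad V'\le V_r'\ \text{ on }[0,\infty).\tag{3.2}$$
The first relation gives $t_0\le-r$. By (2.1), $V'(t)/t^\alpha\to\int\phi$ as $t\to\infty$, so the second gives $\int\phi\le\lambda(B_r)$. This proves (3.1).

Let $\mathcal E$ be a standard exponential variable independent of $\nu$, and set
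$$T=q(\nu,\mathcal E/c),\qquad\bar T=\mathbb E[T\mid\mathcal E]=\bar q(\mathcal E/c).$$
Then $\mathbb P(T>t\mid\nu)=e^{-cI_\alpha(\nu,t)}$ and $\mathbb P(\bar T>t)=e^{-cV'(t)}$. By Jensen's inequality and (3.2),
$$\mathcal M_\beta(c,\phi)=\frac{\mathbb ET_+^{\beta+1}}{\beta+1}\ge\frac{\mathbb E\bar T_+^{\beta+1}}{\beta+1}=\int_0^\infty t^\beta e^{-cV'(t)}dt\ge\mathcal M_\beta(c,B_r).\tag{3.3}$$
Similarly, $\mathcal O(c,\phi)=\mathbb ET_-\ge\mathbb E\bar T_-$. Using the convexity of the exponential and integrating by parts, we obtain
$$\mathbb E\bar T_--\mathcal O(c,B_r)=\int_{-\infty}^0\big(e^{-cV_r'}-e^{-cV'}\big)dt\ge c\int_{-\infty}^0e^{-cV'}w'\,dt=c\int_{-\infty}^0w\;d\big(-e^{-cV'}\big).$$
The last integral is nonnegative, because $w\ge0$ there and $V'$ is nondecreasing.

Suppose now that equality holds throughout (3.3). Then $V'=V_r'$ on $[0,\infty)$. In particular $\int\phi=\lambda(B_r)$, and the zero $\ell_0$ of $\bar q$ equals $V_r'(0)$.

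Equality in Jensen's inequality forces $\mathbb E\,q(\nu,\ell)_+^{\beta+1}=0$ for almost all $\ell<\ell_0$. By continuity, $q(\cdot,\ell_0)\le0$ on the sphere. As this function has mean zero, it vanishes. Hence $I_\alpha(\xi,0)=V_r'(0)$ for all unit $\xi$, and averaging over $\xi$ gives $\int\phi(y)\|y\|^\alpha dy=\int_{B_r}\|y\|^\alpha dy$. Therefore
$$\int(\phi-\mathbf 1_{B_r})(y)\,(\|y\|^\alpha-r^\alpha)\,dy=0 .$$
The integrand is nonnegative, so $\phi=\mathbf 1_{B_r}$ almost everywhere. $\square$

**Theorem 3.2** *Let $(K_n)$ be a proper sequence of grains and $r_n=r_\alpha(K_n)$. Then $(B_{r_n})$ is proper, and*
$$\limsup_{n\to\infty}\frac{R_n(B_{r_n})}{\bar R_n(K_n)}\le1 .$$

The radii $r_n$ are the same for all pairs $(f,g)$ with a given $\alpha$. The conclusion holds a fortiori if $\bar R_n(K_n)$ is replaced by the risk in the worst orientation, $\sup_UR_n(UK_n)$.

**Proof** The sequence $(B_{r_n})$ is proper by (3.1). Proposition A.1, applied to both sequences, and Theorem 3.1 give
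$$R_n(B_{r_n})\sim\int_{\partial S_f}g\,\mathcal R(na,B_{r_n})\,dv_\sigma\le\int_{\partial S_f}g\,\mathcal R(na,K_n)\,dv_\sigma\sim\bar R_n(K_n).\qquad\square$$

### 3.2 Optimal grains

Define
$$J(\phi)=\int_{\partial S_f}g(p)\,\mathcal R(a(p),\phi)\,dv_\sigma(p),\qquad\kappa=\inf_{r>0}J(B_r).$$
Let $K^*$ denote the centered ball with the same volume as $K$.

**Theorem 3.3** *The infimum $\kappa$ is positive and attained, and every proper sequence of grains satisfies*
$$\liminf_{n\to\infty}n^{1/(d+\alpha)}\bar R_n(K_n)\ge\kappa .$$
*The limit equals $\kappa$ for $K_n=n^{-1/(d+\alpha)}B_r$, where $r$ is any minimizer. Conversely, if $(K_n)$ is proper and $n^{1/(d+\alpha)}\bar R_n(K_n)\to\kappa$, then*
$$\lambda(K_n\Delta K_n^*)/\lambda(K_n)\to0 .$$

**Proof** Lemma A.3, applied to a minimizing sequence of balls, shows that the infimum is attained. Hence $\kappa>0$.

A change of variables gives $\mathcal R(c,hK)=h\,\mathcal R(ch^{d+\alpha},K)$. With $L_n=n^{1/(d+\alpha)}K_n$, Proposition A.1 thus reads
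$$n^{1/(d+\alpha)}\bar R_n(K_n)\sim J(L_n).$$
Since $J(L_n)\ge\kappa$ by Theorem 3.1, the lower bound and the statement on balls follow.

If $J(L_n)\to\kappa$, then by Lemma A.3 every subsequence has a further subsequence along which $\lambda(L_n\Delta B_r)\to0$ for some $r>0$. Along it, $\lambda(L_n\Delta L_n^*)/\lambda(L_n)\to0$. This ratio is invariant under scaling, which completes the proof. $\square$

For elliptically contoured densities, no averaging is needed.

**Corollary 3.1** *Let $g\equiv1$ and $f(x)=f_0(A^{-1}x)/|\det A|$, where $A$ is an invertible matrix and $f_0$ is a radial density satisfying the Basic Assumptions. Let $\kappa_0$ be the constant of Theorem 3.3 for $f_0$. Every proper sequence satisfies*
$$\liminf_{n\to\infty}n^{1/(d+\alpha)}R_n(K_n)\ge|\det A|\,\kappa_0 .$$
*This value is the limit for suitable dilates of the ellipsoid $AB_1$. If it is the limit for a proper sequence $(K_n)$, then $\lambda(K_n\Delta\,A(A^{-1}K_n)^*)/\lambda(K_n)\to0$.*

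**Proof** The risk of $K$ under $f$ is $|\det A|$ times the risk of $A^{-1}K$ under $f_0$. Under $f_0$ we have $R_n=\bar R_n$, and Theorem 3.3 applies. $\square$

For example, take the density proportional to $(1-\|x\|^2)_+$, considered by Biau, Cadre and Pelletier (2008). A well-chosen ball is then asymptotically optimal among all proper sequences of grains. If the density is stretched along one axis, no proper sequence of balls is optimal for $R_n$. The average over rotations in Theorem 3.2 therefore cannot be dropped.

### 3.3 Necessity of a change of volume

The next result shows that $B_{r_n}$ cannot be replaced by $K_n^*$ in Theorem 3.2. It takes place in the regime of Biau, Cadre and Pelletier (2008) with $k=2$.

**Theorem 3.4** *Suppose that $\alpha=2$, $nr_n^d\to\infty$ and $nr_n^{d+2}\to0$. Let $h_n=(n\omega_dr_n^d)^{-1/2}$. For $\eta>0$, let $K_n$ be the union of the two balls of radius $2^{-1/d}r_n$ centered at $(\pm\eta h_n,0,\dots,0)$. Then $K_n^*=B_{r_n}$ for large $n$, and*
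$$\lim_{n\to\infty}\frac{\bar R_n(K_n)}{R_n(B_{r_n})}=1-\frac{\eta^2}{d}\,\frac{\int_{\partial S_f}g\,a^{1/2}\,dv_\sigma}{\int_{\partial S_f}g\,a^{-1/2}\,dv_\sigma}+O(\eta^3)\qquad(\eta\to0).$$
*In particular, the limit is less than $1$ for small $\eta$.*

**Proof** We have $h_n\to0$ and $r_n/h_n\to0$. So $(K_n)$ is proper, and the two balls are eventually disjoint. For a unit vector $\xi$, with $z=\eta|\xi_1|$,
$$nI_2^{K_n}(\xi,h_nu)\to\tfrac12(u+z)_+^2+\tfrac12(u-z)_+^2 .$$
This limit equals $u^2+z^2-\frac12(z-u)_+^2$ for $u\ge0$, and $\frac12(u+z)_+^2$ for $u<0$. For large $n$, the left-hand side lies between $(u-2\eta)_+^2$ and $(u+2\eta)_+^2$. By dominated convergence,
$$h_n^{-1}\mathcal R(na,K_n)\to\mathbb E\int_0^\infty e^{-a(u^2+\eta^2\nu_1^2)}du+O(\eta^3)=\frac12\sqrt{\frac\pi a}\Big(1-\frac{a\eta^2}d\Big)+O(\eta^3).$$
The error term is uniform for $a$ in compact subsets of $(0,\infty)$. Likewise, $h_n^{-1}\mathcal R(na,B_{r_n})\to\frac12\sqrt{\pi/a}$. It remains to integrate over $\partial S_f$ and apply Proposition A.1. $\square$

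## 4 The detection problem

In the procedure of Devroye and Wise (1980), a new observation raises an alarm when it falls outside the estimated support. Let $X$ have density $f$ and be independent of the sample. The quantities of interest are the false alarm probability and the accepted part of the abnormal region $S_f^c$:
$$F_n(K)=\int\mathbb P\big(X\notin\hat S_n(UK)\big)\,dU,\qquad O_n(K)=\int\mathbb E\Big[\int_{\hat S_n(UK)\setminus S_f}g\,d\lambda\Big]dU .$$

**Theorem 4.1** *Let $K$ be a grain, $r=r_\alpha(K)$, and $nh_n^{d+\alpha}\to c\in(0,\infty)$. Then the following limits exist and satisfy*
$$\lim_{n\to\infty}\frac{F_n(h_nB_r)}{F_n(h_nK)}\le1,\qquad\lim_{n\to\infty}\frac{O_n(h_nB_r)}{O_n(h_nK)}\le1 .$$
*The first inequality is strict unless $\lambda(K\Delta B_r)=0$.*

**Proof** The sequence $K_n=h_nK$ is proper. For $p\in\partial S_f$, $u\in\mathbb R$ and $\xi=-U^{T}e_p$, Lemma A.1 gives
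$$\mathbb P\big(p+h_nue_p\notin\hat S_n(UK_n)\big)\to\exp\big(-ca(p)I^K_\alpha(\xi,u)\big).$$
It also shows that this probability is at most $\exp(-(u-C)_+^\alpha/C)$ for $0\le u\le\rho/h_n$, and that it equals $1$ for $-\rho/h_n\le u\le-C$. Here $\rho$ is the radius given by the lemma for a fixed $\varepsilon$.

Next, $h_n^{-\alpha}f(p+h_nue_p)$ tends to $a(p)u^\alpha$ and is at most $Cu^\alpha$ for $0\le u\le\rho/h_n$. Points at distance at least $\rho$ from $\partial S_f$ contribute $O(\exp(-h_n^{-\alpha}/C))$. Formula (A.1) and dominated convergence yield
$$\frac{F_n(h_nK)}{h_n^{1+\alpha}}\to\int_{\partial S_f}a\,\mathcal M_\alpha(ca,K)\,dv_\sigma,\qquad\frac{O_n(h_nK)}{h_n}\to\int_{\partial S_f}g\,\mathcal O(ca,K)\,dv_\sigma .$$
Both limits are positive, and the same formulas hold for $B_r$. We conclude by Theorem 3.1 with $\beta=\alpha$. $\square$

## A Some auxiliary results

### A.1 Auxiliary results for the proof of Theorem 3.2

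For small $\rho$, the map $(p,t)\mapsto p+te_p$ is a diffeomorphism from $\partial S_f\times(-\rho,\rho)$ onto the set of points at distance less than $\rho$ from $\partial S_f$ [see Gray (1990)]. In these coordinates,
$$dx=\Theta(p,t)\,dt\,dv_\sigma(p),\tag{A.1}$$
where $\Theta$ is continuous and $\Theta(p,0)=1$. The signed distance $s(p+te_p)=t$ is smooth there, with gradient $e_p$.

For a grain $K$ and $\eta\in\mathbb R$, put
$$I^{(\eta)}(\xi,t)=\int_K(t+\langle y,\xi\rangle+\eta\|y\|)_+^\alpha\,dy .$$
Let $\mathcal M^{(\eta)}_0$ and $\mathcal O^{(\eta)}$ be defined like $\mathcal M_0$ and $\mathcal O$, with $I^{(\eta)}$ in place of $I_\alpha$.

**Lemma A.1** *Let $(K_n)$ be proper and $\varepsilon\in(0,1/2)$. For every sufficiently small $\rho>0$, the following holds for large $n$. For all rotations $U$, all $p\in\partial S_f$ and all $|t|\le\rho$, with $\xi=-U^Te_p$ and $K=K_n$,*
$$e^{-(1+\varepsilon)na(p)I^{(\varepsilon)}(\xi,t)}\le\mathbb P\big(p+te_p\notin\hat S_n(UK_n)\big)\le e^{-(1-\varepsilon)na(p)I^{(-\varepsilon)}(\xi,t)} .$$
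*A point at distance at least $\rho$ from $\partial S_f$ belongs to $\hat S_n(UK_n)\Delta S_f$ with probability at most $\exp(-n\lambda(K_n)/C)$, where $C$ depends on $\rho$. This probability is zero if the point is outside $S_f$.*

**Proof** We have $\mathbb P(x\notin\hat S_n(UK_n))=(1-\pi_n(x))^n$, where
$$\pi_n(x)=\int_{K_n}f(x-Uy)\,dy\le\lambda(K_n)\sup f\to0 .$$
Thus $-\log(1-\pi_n)/\pi_n\to1$ uniformly on the set where $\pi_n>0$.

Let $x=p+te_p$ and $y\in K_n$. Since $\nabla s$ is uniformly continuous near $\partial S_f$, for large $n$,
$$|s(x-Uy)-t-\langle y,\xi\rangle|\le\varepsilon\|y\| .$$
By Basic Assumption (b), if $\rho$ is small and $n$ is large, $f(x-Uy)$ lies between $(1\pm\varepsilon/2)\,a(p)\,s(x-Uy)_+^\alpha$. Integrating over $y$ proves the first claim.

For the second, note that $f$ is bounded below on the points of $S_f$ at distance at least $\rho/2$ from the boundary, and vanishes outside $S_f$. $\square$

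**Lemma A.2** *There is a constant $C=C(d,\alpha)$ such that, for every grain $K$ and every $c>0$, the following statements hold.*

(i) *If $\varepsilon\le1/2$, $|\eta|\le\varepsilon$ and $|\theta-1|\le\varepsilon$, then*
$$|\mathcal M_0^{(\eta)}(\theta^{-\alpha}c,K)-\mathcal M_0(c,K)|+|\mathcal O^{(\eta)}(\theta^{-\alpha}c,K)-\mathcal O(c,K)|\le C\varepsilon\,\mathcal R(c,K).$$

(ii) $(c\lambda(K))^{-1/\alpha}\le C\,\mathcal R(c,K)$.

(iii) *For all $t>0$,* $\;t\big[1-\exp\big(-c\int_{K\setminus B_t}\|y\|^\alpha dy\big)\big]\le C\,\mathcal R(c,K)$.

**Proof** Let $(y_i,s_i)$ be a Poisson process on $K\times(0,\infty)$ with intensity $c\alpha s^{\alpha-1}dy\,ds$, independent of $\nu$. Put
$$\tau_i=s_i-\langle y_i,\nu\rangle,\qquad\tau_i'=\theta s_i-\langle y_i,\nu\rangle-\eta\|y_i\|,$$
and let $T=\min_i\tau_i$ and $T'=\min_i\tau_i'$. Then
$$\mathbb P(T>t\mid\nu)=e^{-cI_\alpha(\nu,t)},\qquad\mathbb P(T'>t\mid\nu)=e^{-\theta^{-\alpha}cI^{(\eta)}(\nu,t)} .$$
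Hence $\mathbb E|T|=\mathcal R(c,K)$, and the left-hand side of (i) is at most $\mathbb E|T'-T|$.

Let $Y_u=\max\{\|y_i\|:s_i\le u\|y_i\|\}$, with $\max\emptyset=0$. We have
$$\mathbb P(Y_u>t)=1-\exp\Big(-cu^\alpha\int_{K\setminus B_t}\|y\|^\alpha dy\Big),$$
so that $\mathbb EY_4\le8^\alpha\,\mathbb EY_{1/2}$. Considering the point that realizes $Y_{1/2}$ and averaging over $\nu$, we get $\mathbb ET_-\ge\mathbb E(\nu_1-\frac12)_+\,\mathbb EY_{1/2}$. Therefore
$$\mathbb EY_4\le C\,\mathcal R(c,K).\tag{A.2}$$
Statement (iii) follows, since $t\,\mathbb P(Y_1>t)\le\mathbb EY_4$.

If $s_i>4\|y_i\|$, then $\tau_i\ge3s_i/4$ and $s_i+\|y_i\|\le5s_i/4$. Otherwise, $s_i+\|y_i\|\le5Y_4$. In both cases,
$$s_i+\|y_i\|\le5Y_4+\tfrac53(\tau_i)_+ .\tag{A.3}$$
In particular, $\min_is_i\le5Y_4+\frac53T_+$. Since $\mathbb E\min_is_i=\Gamma(1+1/\alpha)(c\lambda(K))^{-1/\alpha}$, statement (ii) follows from (A.2).

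Finally, $|\tau_i'-\tau_i|\le\varepsilon(s_i+\|y_i\|)$, and the maps $\tau\mapsto\tau\pm\frac53\varepsilon\tau_+$ are increasing. So (A.3) gives $|T'-T|\le\varepsilon(5Y_4+\frac53T_+)$. Together with (A.2), this proves (i). $\square$

Iterating (i) with $\eta=0$ shows that there is a constant $C$, independent of $K$ and $c$, such that
$$C^{-1}\mathcal R(c,K)\le\mathcal R(ca(p),K)\le C\,\mathcal R(c,K)\quad\text{for all }p\in\partial S_f.\tag{A.4}$$

**Proposition A.1** *For every proper sequence of grains,*
$$\bar R_n(K_n)\sim\int_{\partial S_f}g(p)\,\mathcal R(na(p),K_n)\,dv_\sigma(p).$$

**Proof** Fix a small $\varepsilon>0$. Choose $\rho$ as in Lemma A.1, and such that $|g(p+te_p)\Theta(p,t)-g(p)|\le\varepsilon$ for $|t|\le\rho$. Put
$$N_n(p)=\int_{-\rho}^\rho\int\mathbb P\big(p+te_p\in\hat S_n(UK_n)\Delta S_f\big)\,dU\,dt .$$
By Fubini's theorem, (A.1) and Lemma A.1,
$$\Big|\bar R_n(K_n)-\int_{\partial S_f}gN_n\,dv_\sigma\Big|\le\varepsilon\int_{\partial S_f}N_n\,dv_\sigma+O\big(e^{-n\lambda(K_n)/C}\big).$$

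Under $dU$, the vector $-U^Te_p$ has the law of $\nu$. Lemma A.1 therefore bounds $N_n(p)$ from above and below by the expressions
$$\mathcal M_0^{(\mp\varepsilon)}\big((1\mp\varepsilon)na(p),K_n\big)+\mathcal O^{(\pm\varepsilon)}\big((1\pm\varepsilon)na(p),K_n\big),$$
with the integrals in $t$ restricted to $|t|\le\rho$. For large $n$, $I^{(\pm\varepsilon)}(\xi,t)$ vanishes when $t<-\rho$ and is at least $\lambda(K_n)(t/2)^\alpha$ when $t>\rho$. So removing the restriction costs $O(e^{-n\lambda(K_n)/C})$.

By Lemma A.2 (ii), these exponential terms are $o(\mathcal R(n,K_n))$. Lemma A.2 (i) and (A.4) now give, for large $n$,
$$\Big|\bar R_n(K_n)-\int_{\partial S_f}g\,\mathcal R(na,K_n)\,dv_\sigma\Big|\le C\varepsilon\,\mathcal R(n,K_n),$$
with $C$ independent of $\varepsilon$. By (A.4) and Basic Assumption (c), the integral on the left is at least $\mathcal R(n,K_n)/C$. Since $\varepsilon$ is arbitrary, the result follows. $\square$

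### A.2 Auxiliary result for the proof of Theorem 3.3

**Lemma A.3** *Let $(L_n)$ be grains with $J(L_n)\to\kappa$. Then there are $r>0$ with $J(B_r)=\kappa$ and a subsequence along which $\lambda(L_n\Delta B_r)\to0$.*

**Proof** By (A.4), the sequence $\mathcal R(1,L_n)$ is bounded. Lemma A.2 (ii) and (iii) then give $\lambda(L_n)\ge1/C$ and
$$\int_{L_n\setminus B_t}\|y\|^\alpha dy\le C/t$$
for all $n$ and all $t\ge C$.

Along a subsequence, $\mathbf 1_{L_n}$ converges weak-$*$ in $L^\infty$ to a function $\phi$ with values in $[0,1]$. By the tail bound, $\int\phi(y)\|y\|^\alpha dy<\infty$, $\int\phi=\lim\lambda(L_n)>0$, and $I_\alpha^{L_n}\to I_\alpha^\phi$ pointwise. Defining $J(\phi)$ by the same formula as for profiles, we get $J(\phi)\le\kappa$ from Fatou's lemma.

We claim that $\phi$ has bounded support. Let
$$\phi_t=\phi\mathbf 1_{B_t},\qquad b_t=\int_{\|y\|>t}\phi(y)\|y\|^\alpha dy .$$
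Fix $t_1\ge1$ with $\int\phi_{t_1}>0$, and let $t\ge t_1$ and $c\in[\min a,\max a]$. Since $u+\|y\|\le(1+u)\|y\|$ for $u\ge0$ and $\|y\|\ge1$,
$$\mathcal M_0(c,\phi_t)-\mathcal M_0(c,\phi)\le c\,b_t\,\mathbb E\int_0^\infty(1+u)^\alpha e^{-cI_\alpha^{\phi_{t_1}}(\nu,u)}du\le Cb_t .$$
For $u\le0$, the quantity $I^\phi_\alpha(\nu,u)$ is bounded by $\int\phi(y)\|y\|^\alpha dy$. Hence
$$\mathcal O(c,\phi)-\mathcal O(c,\phi_t)\ge\frac1C\,\mathbb E\int_{-\infty}^0I_\alpha^{\phi-\phi_t}(\nu,u)\,du\ge\frac{t\,b_t}C .$$
If $b_t>0$ for all $t$, then $J(\phi_t)<J(\phi)\le\kappa$ for large $t$. This contradicts Theorem 3.1, and the claim is proved.

So $\phi$ is a profile with $J(\phi)\le\kappa$. By the equality case of Theorem 3.1, $\phi=\mathbf 1_{B_r}$ for some $r$, and $J(B_r)=\kappa$. Both $\lambda(L_n\cap B_r)$ and $\lambda(L_n)$ tend to $\lambda(B_r)$, which gives the result. $\square$

## B Geometry

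This appendix proves the monotonicity property used in Theorem 3.1. It borrows three classical ideas. Inequality (B.2) is the bathtub principle [Lieb and Loss (2001, Theorem 1.14)]. Formula (B.5) is a weighted version of the theorem of Dupin (1822) on the curvature of the surface of buoyancy [see also Huang, Slomka and Werner (2019, Section 2.4)]. The final comparison with a ball through an ordinary differential inequality is in the spirit of Chiti (1982).

**Proposition B.1** *Let $\phi$ be a profile, let $r>0$ be arbitrary, and put $\chi(t)=\mathbb E(t+r\nu_1)_+^{\alpha+1}$. Then $(V-V_r)/\chi$ is nonincreasing on $(-r,\infty)$.*

We need an identity and two lemmas. For $N\ge2$, let
$$F(s)=\int_{-1}^1(s+z)_+^j(1-z^2)^{(N-3)/2}dz .$$
If $j>1$ and $s\ne\pm1$, or if $j>0$ and $s>1$, then
$$(1-s^2)F''+(2j+N-3)\,sF'-j(j+N-2)F=0.\tag{B.1}$$
To see this, integrate the $z$-derivative of $(s+z)_+^{j-1}(1-z^2)^{(N-1)/2}$ over $[-1,1]$. Then substitute $z=(s+z)-s$ and $1-z^2=1-s^2+2s(s+z)-(s+z)^2$.

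For a profile $\psi$, set
$$m_j(\psi)=\int\psi(\zeta)(\zeta_1)_+^j\,d\zeta,\qquad Q(\psi)=\int\psi(\zeta)(\zeta_1)_+^{\alpha-1}\|\zeta\|^2d\zeta .$$
Let $\mathcal B(t,r)$ be the ball of radius $r$ centered at $(t,0,\dots,0)$. The function $\|\zeta\|^2-2t\zeta_1+t^2-r^2$ is negative exactly in the interior of this ball. Hence, for all $t\in\mathbb R$ and $r>0$,
$$Q(\psi)-2t\,m_\alpha(\psi)+(t^2-r^2)\,m_{\alpha-1}(\psi)\ge-D(t,r),\tag{B.2}$$
where
$$D(t,r)=\int_{B_r}(r^2-\|y\|^2)(t+y_1)_+^{\alpha-1}dy\ge0 .$$
Equality holds if and only if $\psi=\mathbf 1_{\mathcal B(t,r)}$ almost everywhere on $\{\zeta_1>0\}$.

**Lemma B.1** *Fix $\ell>0$. For each $\tau>0$, there is exactly one ball $\mathcal B_\tau$ centered on the first axis with $m_\alpha(\mathcal B_\tau)=\ell$ and $m_{\alpha-1}(\mathcal B_\tau)=1/\tau$. The function $G(\tau)=Q(\mathcal B_\tau)$ is convex. Every profile with $m_\alpha(\psi)=\ell$ satisfies*
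$$Q(\psi)\ge G\big(1/m_{\alpha-1}(\psi)\big).\tag{B.3}$$

**Proof** Let $i_j(s)=\int_{B_1}(s+y_1)_+^jdy$. The balls centered on the first axis with $m_\alpha=\ell$ are the balls $\mathcal B(\varrho s,\varrho)$ with $s>-1$ and $\varrho=(\ell/i_\alpha(s))^{1/(d+\alpha)}$. For such a ball, $1/m_{\alpha-1}$ equals
$$\tau(s)=\frac{\varrho\,i_\alpha(s)}{\ell\,i_{\alpha-1}(s)} .$$
As $s\downarrow-1$, $i_j(s)$ is of order $(1+s)^{j+(d+1)/2}$. So $\tau(s)$ is of order $(1+s)^{(d-1)/(2d+2\alpha)}$ and tends to $0$. As $s\to\infty$, $\tau(s)$ is of order $s^{d/(d+\alpha)}$ and tends to infinity.

If two of these balls have the same $\tau$, then (B.2), applied in both directions, shows that they have the same $Q$. By the equality case they have the same cap in $\{\zeta_1>0\}$, and so they coincide. Thus $s\mapsto\tau(s)$ is an increasing homeomorphism from $(-1,\infty)$ onto $(0,\infty)$. Inequality (B.3) is (B.2) for the ball $\mathcal B_\tau$ with $\tau=1/m_{\alpha-1}(\psi)$.

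We turn to convexity. By (B.2), the function $\tilde G(m)=G(1/m)$ has a supporting line of slope $\varrho^2(1-s^2)$ at each point $m=1/\tau(s)$. This slope is continuous in $m$. So $\tilde G$ is convex and of class $\mathcal C^1$, and at $\tau=\tau(s)$,
$$G'(\tau)=-\tau^{-2}\tilde G'(1/\tau)=\ell^2(s^2-1)\Big(\frac{i_{\alpha-1}(s)}{i_\alpha(s)}\Big)^2 .$$
On the range $s\le1$, the quantity $\tilde G'(1/\tau)$ is nonnegative and nonincreasing in $\tau$. Hence $G'$ is nondecreasing there.

On the range $s>1$, write $s=\cosh u$ with $u>0$, and put $H(u)=\frac{d}{du}\log i_\alpha(\cosh u)$. Then
$$H>0,\qquad G'=(\ell H/\alpha)^2,\qquad H(u)\to\alpha\ \text{ as }u\to\infty .$$
It suffices to show that $H$ increases. The function $i_\alpha$ satisfies (B.1) with $j=\alpha$ and $N=d+2$, which translates into
$$H'=(H-\alpha)(\alpha+d-H)+(2\alpha+d)(\coth u-1)H .$$
In particular, $H'>0$ whenever $\alpha\le H\le\alpha+d$. If $H$ ever reached or exceeded $\alpha$, it would eventually stay above a number larger than $\alpha$, contrary to its limit. So $H<\alpha$ everywhere.

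At any zero of $H'$, we have $H''=-(2\alpha+d)H/\sinh^2u<0$. Thus, if $H'(u_0)\le0$, then $H'\le0$ on $[u_0,\infty)$, and $H\le H(u_0)<\alpha$ there. This again contradicts the limit. Hence $H'>0$. $\square$

Define the operator
$$\mathcal Lv(t)=(r^2-t^2)v''(t)+(2\alpha+d-1)\,t\,v'(t)-(\alpha+1)(\alpha+d-1)\,v(t).$$

**Lemma B.2** *For every profile and every $r>0$, we have $\mathcal LV(t)\le\alpha D(t,r)$ for all $t\ne t_0$. Moreover, $\mathcal LV_r(t)=\alpha D(t,r)$ for $t>-r$.*

**Proof** For $t<t_0$, the inequality holds because $V$ vanishes. Let $t=\bar q(\ell)$ with $\ell>0$. For $\xi\neq0$, write $x=x(\xi,y)=q(\xi,\ell)+\langle y,\xi\rangle$, and set
$$Z(\xi)=\int\phi(y)\,x_+^\alpha\,y\,dy,\qquad b(\xi)=\frac{\int\phi(y)\,x_+^{\alpha-1}y\,dy}{\int\phi(y)\,x_+^{\alpha-1}dy}.$$
Differentiating the relation $\int\phi\,x_+^\alpha\,dy=\ell$ gives
$$\nabla_\xi q=-b,\qquad\partial_\ell q=\frac1{\alpha I_{\alpha-1}(\xi,q)}.\tag{B.4}$$
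Since $\int\phi\,x_+^{\alpha-1}(y-b)\,dy=0$, the Jacobian matrix of the $\mathcal C^1$ vector field $Z$ is
$$Z'(\xi)=\alpha\int\phi(y)\,x_+^{\alpha-1}(y-b)(y-b)^T dy.\tag{B.5}$$

Let $\Pi$ be the orthogonal projection onto $\nu^\perp$. The divergence theorem on the sphere states that
$$\mathbb E\operatorname{tr}(\Pi Z'(\nu)\Pi)=(d-1)\,\mathbb E\langle Z(\nu),\nu\rangle .$$
Here $\langle Z(\nu),\nu\rangle=I_{\alpha+1}(\nu,q)-\ell q$, with $q=q(\nu,\ell)$. By (2.2) and the relation $\ell=V'(t)$,
$$\alpha\,\mathbb E\int\phi(y)\,x_+^{\alpha-1}\|\Pi(y-b)\|^2dy=(d-1)\big[(\alpha+1)V(t)-tV'(t)\big].\tag{B.6}$$

Identify $\nu^\perp$ with $\mathbb R^{d-1}$, and let $\psi_\nu$ be the image of $\phi$ under the isometry $y\mapsto(x,\Pi(y-b))$. Then $m_j(\psi_\nu)=I_j(\nu,q)$; in particular $m_\alpha(\psi_\nu)=\ell$. Also, $Q(\psi_\nu)$ is the sum of $I_{\alpha+1}(\nu,q)$ and the integral in (B.6). Consequently,
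$$\alpha\,\mathbb EQ(\psi_\nu)=(\alpha+1)(\alpha+d-1)V(t)-(d-1)\,tV'(t).\tag{B.7}$$
By (B.4),
$$\tau:=\mathbb E\frac1{m_{\alpha-1}(\psi_\nu)}=\alpha\bar q'(\ell)=\frac\alpha{V''(t)} .$$
We apply in turn (B.3), Jensen's inequality for $G$, and (B.2) with $\psi=\mathbf 1_{\mathcal B_\tau}$. This gives
$$\mathbb EQ(\psi_\nu)\ge G(\tau)\ge2tV'(t)-(t^2-r^2)\frac{V''(t)}\alpha-D(t,r).$$
Combined with (B.7), this is the inequality $\mathcal LV(t)\le\alpha D(t,r)$.

If $\phi=\mathbf 1_{B_r}$, then $q=t$ and $\Pi b=0$. So $\psi_\nu=\mathbf 1_{\mathcal B(t,r)}$ for all $\nu$, and every step is an equality. $\square$

**Proof of Proposition B.1** Let $w=V-V_r$. This function is of class $\mathcal C^1$. By Lemma B.2, $\mathcal Lw\le0$ on $(-r,\infty)\setminus\{t_0\}$.

The function $\chi$ is of class $\mathcal C^1$ and positive on $(-r,\infty)$. By (B.1) with $j=\alpha+1$ and $N=d$, it satisfies $\mathcal L\chi=0$ for $t\ne\pm r$. Put $\gamma=\alpha+(d-1)/2$ and
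$$W(t)=|r^2-t^2|^{-\gamma}\big(w'\chi-w\chi'\big)(t).$$
On each of the intervals $(-r,r)$ and $(r,\infty)$, the function $W$ is continuous. Except possibly at $t_0$, its derivative is
$$W'(t)=\operatorname{sgn}(r^2-t^2)\,|r^2-t^2|^{-\gamma-1}\chi(t)\,\mathcal Lw(t).$$
Thus $W$ is nonincreasing on $(-r,r)$ and nondecreasing on $(r,\infty)$.

As $t\downarrow-r$, we have $\chi(t)=O((t+r)^{\gamma+1})$, $\chi'(t)=O((t+r)^\gamma)$ and $V_r(t)\to0$. Since $V$, $V_r'$, $\chi$ and $\chi'$ are nonnegative,
$$w'\chi-w\chi'\le V'\chi+V_r\chi'=o\big((t+r)^\gamma\big).$$
Hence $\limsup_{t\downarrow-r}W(t)\le0$, and so $W\le0$ on $(-r,r)$.

As $t\to\infty$, (2.1) gives, with $\Delta=\int\phi-\lambda(B_r)$,
$$w(t)=\frac{\Delta\,t^{\alpha+1}}{\alpha+1}+O(t^\alpha),\qquad w'(t)=\Delta\,t^\alpha+O(t^{\alpha-1}).$$
Moreover, $\chi(t)=t^{\alpha+1}+O(t^\alpha)$ and $\chi'(t)=(\alpha+1)t^\alpha+O(t^{\alpha-1})$. The leading terms cancel, so $w'\chi-w\chi'=O(t^{2\alpha})$ and $W(t)=O(t^{1-d})\to0$. Therefore $W\le0$ on $(r,\infty)$ as well.

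We have shown that $(w/\chi)'\le0$ on $(-r,\infty)\setminus\{r\}$. As $w/\chi$ is continuous, it is nonincreasing on $(-r,\infty)$. $\square$

## References

[1] Baíllo, A., Cuevas, A. and Justel, A. (2000). Set estimation and nonparametric detection, *Canad. J. Statist.*, Vol. 28, pp. 765–782.

[2] Biau, G., Cadre, B., Mason, D.M. and Pelletier, B. (2009). Asymptotic normality in density support estimation, *Electron. J. Probab.*, Vol. 14, pp. 2617–2635.

[3] Biau, G., Cadre, B. and Pelletier, B. (2008). Exact rates in density support estimation, *J. Multivariate Anal.*, Vol. 99, pp. 2185–2207.

[4] Böröczky, K.J. and Schneider, R. (2010). The mean width of circumscribed random polytopes, *Canad. Math. Bull.*, Vol. 53, pp. 614–628.

[5] Chiti, G. (1982). A reverse Hölder inequality for the eigenfunctions of linear second order elliptic operators, *Z. Angew. Math. Phys.*, Vol. 33, pp. 143–148.

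[6] Devroye, L. and Wise, G. (1980). Detection of abnormal behavior via nonparametric estimation of the support, *SIAM J. Appl. Math.*, Vol. 38, pp. 480–488.

[7] Dupin, C. (1822). *Applications de Géométrie et de Méchanique*, Bachelier, Paris.

[8] Epanechnikov, V.A. (1969). Non-parametric estimation of a multivariate probability density, *Theory Probab. Appl.*, Vol. 14, pp. 153–158.

[9] Gray, A. (1990). *Tubes*, Addison-Wesley, Redwood City.

[10] Hack, T. and Pivovarov, P. (2019). Randomized Urysohn-type inequalities, arXiv:1910.11654.

[11] Härdle, W., Park, B.U. and Tsybakov, A.B. (1995). Estimation of non-sharp support boundaries, *J. Multivariate Anal.*, Vol. 55, pp. 205–218.

[12] Hartzoulaki, M. and Paouris, G. (2003). Quermassintegrals of a random polytope in a convex body, *Arch. Math.*, Vol. 80, pp. 430–438.

[13] Huang, H., Slomka, B.A. and Werner, E.M. (2019). Ulam floating bodies, *J. London Math. Soc.*, Vol. 100, pp. 425–446.

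[14] Jonasson, J. (2001). Optimization of shape in continuum percolation, *Ann. Probab.*, Vol. 29, pp. 624–635.

[15] Lieb, E.H. and Loss, M. (2001). *Analysis*, Second Edition, American Mathematical Society, Providence.

[16] Paouris, G. and Pivovarov, P. (2017). Randomized isoperimetric inequalities, in *Convexity and Concentration*, Springer, New York, pp. 391–425.
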